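# CANTOR SETS AND FINITE SETS OF SOLUTIONS OF NONMONOTONE VARIATIONAL INEQUALITIES WITH THE $p$-LAPLACIAN, $p>2$

Claude

*Autonomous unpublished manuscript*

We study the number of solutions of the Signorini, Neumann and Dirichlet problems for the $p$-Laplacian and its orthotropic analogue, $p>2$, in a bounded Lipschitz domain of $\mathbb R^n$. The lower-order term $b(y)$ is nonmonotone and of class $C^1$, its derivative is bounded below, and it satisfies growth and coercivity conditions. An arbitrarily small correction of the right-hand side in the dual Sobolev space makes the number of solutions finite for almost every distributed control. In contrast, the solutions form a Cantor set for Baire-typical right-hand sides in a nonempty open subset of that space. This subset is dense if $p<n$. For the Dirichlet problem $-\Delta_py=\lambda y+f$, with any $\lambda>0$, a $C^2$ domain and $n\ge2$, Cantor sets are typical and finite sets occur densely in every $L_r(\Omega)$, $p/(p-1)\le r<\infty$.

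## 1. Introduction

A system governed by a nonmonotone operator may have several states for one control. Solonoukha (1996) proposed a penalty method for the optimal control of such systems, namely variational inequalities with operators of semibounded variation. The first example in that paper is the Signorini problem for the orthotropic $p$-Laplacian with a lower-order term. The method allows non-uniqueness, but the optimality conditions rest on the implicit function theorem and thus on local uniqueness of the state. This raises the question of how large the set of states is, and whether local uniqueness holds at least generically.

For proper $C^1$ Fredholm maps of index zero the answer is classical: an open dense set of right-hand sides gives finitely many solutions (Smale, 1965; see also Foias and Temam, 1977; Joly, 2007). For $p>2$ the derivative of the $p$-Laplacian is not Fredholm, and it degenerates where the gradient vanishes. Partial substitutes include perturbation results for nondegenerate integrands (Cingolani and Vannella, 2007) and weighted Sobolev inequalities for positive solutions (Damascelli and Sciunzi, 2004).

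Non-uniqueness is known for specially chosen right-hand sides (del Pino *et al.*, 1989; Fleckinger *et al.*, 1998). Recent multiplicity results are given by Bobkov (2026). Continua of solutions occur in particular models with flat cores (Drábek *et al.*, 2011). The generic multiplicity theorem of Bahri (1981) concerns superlinear problems, which have no a priori bounds. We know of no earlier description of the typical solution set of the degenerate problem.

We prove two results, valid in every dimension under the hypotheses of Section 2.

- The right-hand sides with finitely many solutions are dense. Moreover, one small correction works for almost all controls at once (Theorem 1).
- For a typical right-hand side the solution set is totally disconnected, and no solution on which $b'$ takes negative values is isolated (Theorem 2).

Thus the density assertion of Smale's theorem survives, while generic finiteness fails for every nonmonotone $b$ in our class. Neither proof uses regularity theory. Theorem 3 gives both conclusions for a model equation with data in $L_r(\Omega)$.

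The correction in Section 4 is an infinite sum of rapidly oscillating loads. It uses laminates from homogenization theory (Tartar, 2009), and is related in spirit to dither (Zames and Shneydor, 1976) and to regularization by irregular paths (Catellier and Gubinelli, 2016). In Section 5 we raise the Morse index of a solution by flattening it, and the Conley index then forces another solution to appear nearby. Section 6 contains examples.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Let $p>2$ and $q=p/(p-1)$. We consider three cases:

- (S) $V=W^1_p(\Omega)$ and $K=\{y\in V:\ y|_\Gamma\ge0\}$;
- (N) $K=V=W^1_p(\Omega)$;
- (D) $K=V=\mathring W^1_p(\Omega)$.

We use the norm $\|y\|_V=\|Dy\|_p+\|y\|_2$ and write $(\cdot,\cdot)$ for the inner product of $L_2=L_2(\Omega)$. The embeddings $V\subset L_2\subset V^*$ are compact.

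Fix a partition of $\{1,\dots,n\}$ into blocks $I$. Denote by $\zeta_I$ and $D_Iy$ the corresponding parts of $\zeta\in\mathbb R^n$ and of $Dy$. Put $a(\zeta)_I=|\zeta_I|^{p-2}\zeta_I$ and

$$\langle A(y),\xi\rangle=\int_\Omega\big(a(Dy)\cdot D\xi+b(y)\xi\big)\,dx .$$

One block gives the $p$-Laplacian, and $n$ blocks give the orthotropic operator. Throughout the paper we assume:

i) $b\in C^1(\mathbb R)$ and $|b(s)|\le C(1+|s|^{p-1})$;

ii) $b'\ge1-\Lambda$ for some $\Lambda\ge1$;

iii) in cases (S) and (N), $\liminf_{|s|\to\infty}b'(s)>0$.

For $f\in V^*$, let $S(f)$ be the set of $y\in K$ such that

$$\langle A(y),\xi-y\rangle\ge\langle f,\xi-y\rangle\quad\forall\xi\in K. \tag{1}$$

The states corresponding to a distributed control $u$ form the set $S(f+u)$.

**Definition 1.**

a) A property is *typical* in a Banach space if it holds on a countable intersection of open dense sets.

b) A property holds for *almost every* $u\in L_2$ if it holds almost everywhere for every nondegenerate Gaussian measure on $L_2$.

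c) A *Cantor set* is a nonempty, compact, totally disconnected metric space without isolated points.

**Definition 2.** A functional $v\in V^*$ is a *reaction* at $y\in K$ if $\langle v,\xi-y\rangle\ge0$ for all $\xi\in K$.

Since $K+\mathring W^1_p=K$, reactions vanish on $\mathring W^1_p$. Hence

$$\text{a reaction at }y\text{ is a reaction at every point of }y+\mathring W^1_p. \tag{2}$$

Set $Q_y(w)=\sum_I\int_\Omega|D_Iy|^{p-2}|D_Iw|^2dx$. The elementary inequality

$$(|\zeta|^{p-2}\zeta-|\eta|^{p-2}\eta)\cdot(\zeta-\eta)\ge\tfrac12(|\zeta|^{p-2}+|\eta|^{p-2})|\zeta-\eta|^2\ge c|\zeta-\eta|^p \tag{3}$$

gives, for $w=y_1-y_2$,

$$\langle A(y_1)-A(y_2),w\rangle+\Lambda\|w\|_2^2\ge\tfrac14Q_{y_1}(w)+c\|Dw\|_p^p+\|w\|_2^2. \tag{4}$$

In particular, $A$ is of semibounded variation. It is coercive by iii) in cases (S) and (N), and because $p>2$ in case (D).

## 3. Preliminaries

**Proposition 1.** *For each $h\in V^*$ there is exactly one $y=R(h)\in K$ at which $A(y)+\Lambda y-h$ is a reaction. We have $\|R(h+z)-R(h)\|_2\le\|z\|_2$ for $z\in L_2$, and*

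$$\|R(h_1)-R(h_2)\|_V\le C\big(\|h_1-h_2\|_{V^*}+\|h_1-h_2\|_{V^*}^{1/(p-1)}\big). \tag{5}$$

*The sets $S(f)=\{y:\ y=R(f+\Lambda y)\}$ are nonempty, and they are uniformly bounded for bounded $f$. If $f_k\to f$ and $y_k\in S(f_k)$, then a subsequence of $\{y_k\}$ converges in $V$ to an element of $S(f)$.*

*Proof.* The operators $A$ and $A+\Lambda$ are bounded, coercive and pseudomonotone, so the corresponding inequalities are solvable (Lions, 1969). Uniqueness of $R(h)$ and both estimates follow from (4). Coercivity bounds $S(f)$. Finally, a subsequence of $\{y_k\}$ converges in $L_2$, and then $y_k=R(f_k+\Lambda y_k)$ converges in $V$ by (5). ■

Thus $S(f)$ is compact, the topologies of $V$ and $L_2$ agree on it, and $S$ is upper semicontinuous. The set of $f$ having $m$ solutions at mutual distances at least $1/k$ is closed. Therefore $\{f:\ S(f)\text{ is finite}\}$ is a Borel set.

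Given an orthonormal basis of $L_2$, let $H_N$ be the span of its first $N$ elements and $P_N$ the orthogonal projection onto $H_N$. The next statement is a standard use of the parametrization of Minty (1962); compare Drusvyatskiy and Lewis (2011).

**Proposition 2.** *Let $f\in V^*$ and let $E\subset H_N$ be bounded. Suppose that*

$$4\Lambda\|w\|_2^2\le Q_y(w)+N\|P_Nw\|_2^2\quad\forall w\in V \tag{6}$$

*whenever $u\in E$ and $y\in S(f+u)$. Then $S(f+u)$ is finite for Lebesgue almost every $u\in E$.*

*Proof.* To each such pair $(u,y)$ assign $\omega=u+NP_Ny\in H_N$. For two pairs and $w=y_1-y_2$, formulas (1), (4) and (6) give

$$(u_1-u_2,w)\ge\|w\|_2^2-\tfrac N4\|P_Nw\|_2^2 .$$

Consequently,

$$\|\omega_1-\omega_2\|_2^2\ge\|u_1-u_2\|_2^2+2N\|w\|_2^2 .$$

So $\omega$ determines the pair, and $\omega\mapsto u$ is Lipschitz on a bounded subset of $H_N$. Extend it to a Lipschitz map on a ball. By the area formula, almost every point has finitely many preimages. ■

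**Definition 3.** A pair $(f,y)$ with $y\in S(f)$ is *regular of index $m$* if the map $z\mapsto R(f+\Lambda z)$ of $L_2$ into itself has at $y$ a compact self-adjoint Fréchet derivative $T$ such that $1$ is not an eigenvalue of $T$ and exactly $m$ eigenvalues, counted with multiplicity, exceed $1$.

We use the following facts on the Conley index of a flow in a metric space (Rybakowski, 1987, Chapter I). A closed set $M$ is *admissible* if $\{z_k(t_k)\}$ is relatively compact whenever $t_k\to\infty$ and the trajectories $z_k$ stay in $M$ on $[0,t_k]$. If $M$ is an admissible isolating block with exit set $M^-$, the pointed homotopy type of $M/M^-$ depends only on the largest invariant subset $\operatorname{Inv}M$. It is trivial when $\operatorname{Inv}M=\emptyset$.

**Proposition 3.** *Let $(f_1,y_1)$ be regular and let $B$ be a neighbourhood of $y_1$ in $L_2$. Then:*

a) *$S(f)\cap B\ne\emptyset$ for all $f$ near $f_1$;*

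b) *if a regular pair $(f_2,y_2)$ of a different index is sufficiently close to $(f_1,y_1)$ in $V^*\times L_2$, then $S(f)\cap B$ contains at least two points for all $f$ near $f_2$.*

*Proof.* Put $\Phi_f(z)=z-R(f+\Lambda z)$. This field is Lipschitz on $L_2$, and $\Lambda\Phi_f$ is the gradient of

$$z\mapsto\min_{y\in K}\Big\{J(y)-\langle f,y\rangle+\tfrac\Lambda2\|y-z\|_2^2\Big\},$$

where $J$ is a potential of $A$. The flow $\dot z=-\Phi_f(z)$ satisfies

$$z(t)=e^{-t}z(0)+\int_0^te^{s-t}R\big(f+\Lambda z(s)\big)\,ds .$$

Since $z\mapsto R(f+\Lambda z)$ is compact, closed bounded sets are admissible and bounded complete trajectories are relatively compact. Their limit sets lie in $S(f)$, because the flow is a gradient flow. In particular, if a closed bounded set $M$ contains at most one point of $S(f)$, then $\operatorname{Inv}M=M\cap S(f)$.

Let $m_1$ be the index of $(f_1,y_1)$. Write $h=h^-+h^+$ according to the negative and positive spectral subspaces of $1-T$, and set

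$$M_1=\{y_1+h:\ \|h^-\|_2\le\varrho,\ \|h^+\|_2\le\varrho\}.$$

For small $\varrho$ we have $M_1\subset B$, and at the points of $M_1$

$$\pm\big(\Phi_{f_1}(y_1+h),h^\pm\big)\ge c\varrho^2\quad\text{if }\|h^\pm\|_2=\varrho .$$

By (5) these inequalities persist, with $c/2$ in place of $c$, for $f$ in an open neighbourhood $W$ of $f_1$. For such $f$, the set $M_1$ is an isolating block with exit set $\{\|h^-\|_2=\varrho\}$. The quotient has the homotopy type of a pointed sphere of dimension $m_1$. Hence $\operatorname{Inv}M_1\neq\emptyset$, which proves a).

Now let $(f_2,y_2)\in W\times\operatorname{int}M_1$ be regular of index $m_2\ne m_1$. Construct in the same way a block $M_2\subset M_1$ around $y_2$, valid for all $f$ near $f_2$. Suppose that one such $f$ has only one solution in $M_1$. Then $\operatorname{Inv}M_1$ is a point, and it coincides with its nonempty subset $\operatorname{Inv}M_2$. Spheres of dimensions $m_1$ and $m_2$ would then be homotopy equivalent, which is false. ■

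To recognize regular pairs we linearize as in Mignot (1976), using a weighted space as in Casas and Fernández (1993). For Lipschitz $y$, let $H_y$ be the completion of $V$ in the norm $(Q_y(w)+\|w\|_2^2)^{1/2}$. The natural map $j:H_y\to L_2$ is not required to be injective. The form

$$B_y(w,\phi)=\int_\Omega\big(a'(Dy)Dw\cdot D\phi+b'(y)w\phi\big)\,dx$$

extends to $H_y$, and $[w,\phi]=B_y(w,\phi)+\Lambda(jw,j\phi)$ is an equivalent inner product there.

**Proposition 4.** *Let $y\in S(f)$ be Lipschitz, let $v=A(y)-f$, and let $j$ be compact. Suppose that a linear space $Z_0\subset V$ of Lipschitz functions and its closure $Z$ in $H_y$ satisfy:*

a) *if $\phi\in Z_0$, then $y+t\phi\in K$ for small $|t|$;*

b) *if $t_k>0$, $y+t_kw_k\in K$, $\langle v,w_k\rangle\to0$ and $w_k\to w$ weakly in $H_y$, then $w\in Z$.*

*If $B_y$ has trivial kernel on $Z$, then $(f,y)$ is regular. Its index is the largest dimension of a subspace of $Z$ on which $B_y$ is negative definite.*

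*Proof.* Let $t_k\downarrow0$, $\|h_k\|_2=1$ and $h_k\to h$ weakly in $L_2$. Write

$$R\big(f+\Lambda(y+t_kh_k)\big)=y+t_kw_k .$$

Testing the corresponding inequality with $y$ and using (4), we get

$$\tfrac14Q_y(w_k)+ct_k^{p-2}\|Dw_k\|_p^p+\|w_k\|_2^2+t_k^{-1}\langle v,w_k\rangle\le\Lambda\|w_k\|_2 . \tag{7}$$

All terms on the left are nonnegative. By b), a subsequence of $\{w_k\}$ converges weakly in $H_y$ to some $w\in Z$.

For $\phi\in Z_0$, condition a) gives $\langle v,\phi\rangle=0$. Testing with $y+t_k\phi$ and using the monotonicity of $A+\Lambda$, we obtain

$$\big\langle t_k^{-1}\big(A(y+t_k\phi)-A(y)\big)+\Lambda(\phi-h_k),\ \phi-w_k\big\rangle\ge0 . \tag{8}$$

Let $E_k$ be the block $I$ of

$$t_k^{-1}\big(a(Dy+t_kD\phi)-a(Dy)\big)-a'(Dy)D\phi .$$

It tends to zero uniformly. On $\{|D_Iy|\ge t_k\}$ we have $|E_k|\le C|D_Iy|^{p-2}$, so the $L_2$ norm of $E_k|D_Iy|^{-(p-2)/2}$ over this set tends to zero by dominated convergence. On the complement, $|E_k|\le Ct_k^{p-2}$. The first two terms of (7) therefore give $\int E_k\cdot D_Iw_k\,dx\to0$.

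Passing to the limit in (8), we find

$$[\phi,\phi-w]\ge\Lambda\big(h,j(\phi-w)\big).$$

By density this holds for all $\phi\in Z$. Take $\phi=w\pm s\xi$ with $\xi\in Z$ and let $s\downarrow0$. This gives $w=\Lambda j^*h$, where $j^*$ is the adjoint of $j:(Z,[\cdot,\cdot])\to L_2$.

Since $j$ is compact, $w_k-\Lambda jj^*h_k\to0$ in $L_2$. Hence $T=\Lambda jj^*$ is the Fréchet derivative. Finally, $B_y=[(1-\Lambda j^*j)\,\cdot,\cdot]$ on $Z$, and $jj^*$ and $j^*j$ have the same nonzero eigenvalues, with the same multiplicities. ■

## 4. Main Construction

Inequality (6) may fail because the weights $|D_Iy|^{p-2}$ vanish. We shall add a load which spreads one component of each block of the flux $a(Dy)$ uniformly over a short interval. If $s$ denotes this component, the reciprocal weight is at most $|s|^{-\gamma}$, where

$$\gamma=\frac{p-2}{p-1}<1 .$$

Its mean over the interval is therefore finite.

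We first work in a single block $I$, with a fixed coordinate vector $e=e_I$. For $\zeta\in\mathbb R^I$ and $s\in\mathbb R$, let $\zeta[s]$ be the unique point of the line $\zeta+\mathbb Re$ with $a(\zeta[s])\cdot e=s$. It is continuous in $(\zeta,s)$ and runs strictly monotonically over the line as $s$ increases.

Let $0<\delta\le1$, and write $\operatorname{av}$ for the mean over $t\in[-\delta,\delta]$. Define continuous functions $s_\delta$ and $a_\delta$ by

$$\zeta^t=\zeta[s_\delta(\zeta)+t],\qquad\operatorname{av}\zeta^t=\zeta,\qquad a_\delta(\zeta)=\operatorname{av}a(\zeta^t).$$

Then $a_\delta(\zeta)\cdot e=s_\delta(\zeta)$. Since $\zeta^{t_0}=\zeta$ for some $t_0\in[-\delta,\delta]$, inequality (3) gives $|\zeta^t-\zeta|\le C\delta^{1/(p-1)}$. Hence

$$|s_\delta(\zeta)|\le|\zeta|^{p-1}+\delta,\qquad|a_\delta(\zeta)-a(\zeta)|\le C\delta^{1/(p-1)}(1+|\zeta|)^{p-2}. \tag{9}$$

The component of $a(\zeta^t)-a(\eta^t)$ along $e$ is independent of $t$. So is the component of $\zeta^t-\eta^t$ orthogonal to $e$. Therefore, by (3) and Jensen's inequality,

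$$\big(a_\delta(\zeta)-a_\delta(\eta)\big)\cdot(\zeta-\eta)=\operatorname{av}\Big[\big(a(\zeta^t)-a(\eta^t)\big)\cdot(\zeta^t-\eta^t)\Big]\ge c|\zeta-\eta|^p. \tag{10}$$

Let $\zeta^+$ and $\zeta^-$ be the means of $\zeta^t$ over $[0,\delta]$ and $[-\delta,0]$. The definitions give $s_{\delta/2}(\zeta^\pm)=s_\delta(\zeta)\pm\delta/2$ and

$$\zeta^\pm=\zeta\pm\chi(\zeta)e,\qquad a_{\delta/2}(\zeta^\pm)=a_\delta(\zeta)\pm\big(\tfrac\delta2e+\tau(\zeta)\big),\qquad\tau(\zeta)\perp e. \tag{11}$$

Here $\chi$ and $\tau$ are continuous, $\chi$ is bounded, and $|\tau(\zeta)|\le C(1+|\zeta|)^{p-1}$.

Finally, put

$$m_\delta(s)=\operatorname{av}|s+t|^{-\gamma},\qquad r_\delta(\zeta)=m_\delta\big(s_\delta(\zeta)\big).$$

The function $m_\delta$ is positive, bounded and uniformly continuous. From its definition and (9),

$$m_\delta(s)=\tfrac12m_{\delta/2}\big(s+\tfrac\delta2\big)+\tfrac12m_{\delta/2}\big(s-\tfrac\delta2\big),\qquad\frac1{r_\delta(\zeta)}\le|\zeta|^{p-2}+(2\delta)^\gamma. \tag{12}$$

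Replacing $a$ by $a_\delta$ in every block, we obtain operators $A_\delta$ and $R_\delta$. By (10), estimate (5) holds for $R_\delta$ uniformly in $\delta$.

Let $\theta$ be the $2$-periodic function equal to $1$ on $(0,1)$ and to $-1$ on $(1,2)$. Set $\theta_{I,\varepsilon}(x)=\theta(x\cdot e_I/\varepsilon)$ and

$$\langle g_{\delta,\varepsilon},\xi\rangle=\frac\delta2\sum_I\int_\Omega\theta_{I,\varepsilon}\,e_I\cdot D\xi\,dx,\qquad\|g_{\delta,\varepsilon}\|_{V^*}\le C\delta .$$

**Lemma 1.** *Let $h_\varepsilon\to h$ in $V^*$ along a sequence $\varepsilon\to0$. Put $y=R_\delta(h)$ and $y_\varepsilon=R_{\delta/2}(h_\varepsilon+g_{\delta,\varepsilon})$. Then, for every block $I$,*

$$r_{\delta/2}(D_Iy_\varepsilon)\to r_\delta(D_Iy)\quad\text{weakly-}(*)\text{ in }L_\infty(\Omega).$$

*Proof.* Let $\Xi_\varepsilon=Dy+\sum_I\theta_{I,\varepsilon}\chi(D_Iy)e_I$, and let $\Theta$ be a periodic primitive of $\theta$. Choose $\phi_{I,\varepsilon}\in C_0^\infty(\Omega)$ converging to $\chi(D_Iy)$ in $L_p$ so slowly that $\varepsilon\|D\phi_{I,\varepsilon}\|_p\to0$. The functions

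$$z_\varepsilon=y+\varepsilon\sum_I\phi_{I,\varepsilon}\,\Theta(x\cdot e_I/\varepsilon)\in y+\mathring W^1_p$$

satisfy $z_\varepsilon\to y$ and $Dz_\varepsilon-\Xi_\varepsilon\to0$ in $L_p$. Since $|\Xi_\varepsilon|\le|Dy|+C$, Vitali's theorem gives $a_{\delta/2}(Dz_\varepsilon)-a_{\delta/2}(\Xi_\varepsilon)\to0$ in $L_q$. By (11),

$$a_{\delta/2}(\Xi_\varepsilon)=a_\delta(Dy)+\sum_I\theta_{I,\varepsilon}\big(\tfrac\delta2e_I+\tau(D_Iy)\big). \tag{13}$$

If a field $\sigma\in L_q$ is orthogonal to $e_I$, the functional $\xi\mapsto\int\theta_{I,\varepsilon}\,\sigma\cdot D\xi\,dx$ tends to zero in $V^*$. Indeed, by density we may take $\sigma\in C_0^\infty$. The functional is then $-\theta_{I,\varepsilon}\operatorname{div}\sigma$, which tends to zero weakly in $L_2$ and hence strongly in $V^*$. It follows that

$$(A_{\delta/2}+\Lambda)(z_\varepsilon)-(A_\delta+\Lambda)(y)-g_{\delta,\varepsilon}\to0\quad\text{in }V^* .$$

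By (2), $z_\varepsilon=R_{\delta/2}(h+g_{\delta,\varepsilon}+o(1))$. Estimate (5) now gives $y_\varepsilon-z_\varepsilon\to0$ in $V$, so that $Dy_\varepsilon-\Xi_\varepsilon\to0$ in $L_p$. Taking the component along $e_I$ in (13), we obtain

$$s_{\delta/2}(D_Iy_\varepsilon)-s_\delta(D_Iy)-\tfrac\delta2\theta_{I,\varepsilon}\to0\quad\text{in measure}.$$

Apply the bounded, uniformly continuous function $m_{\delta/2}$. The assertion follows from the first formula in (12), since $\theta_{I,\varepsilon}\to0$ weakly-$(*)$. ■

**Proposition 5.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be compact subsets of $V^*$. There exist $g\in V^*$ of arbitrarily small norm and integers $N_l$ such that*

$$l\|w\|_2^2\le Q_y(w)+N_l\|P_{N_l}w\|_2^2\qquad\forall l\ge1,\quad y\in R(g+\mathcal C_l),\quad w\in V. \tag{14}$$

*Proof.* Fix a small $\delta_1>0$ and put

$$\delta_{k+1}=\delta_k/2,\qquad G_1=0,\qquad G_{k+1}=G_k+g_{\delta_k,\varepsilon_k},$$

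where the numbers $\varepsilon_k$ will be chosen inductively. Let $y_k(h)=R_{\delta_k}(G_k+h)$ and

$$\mu_k(l)=\inf\Big\{\sum_I\int_\Omega\frac{|D_Iw|^2}{r_{\delta_k}(D_Iy_k(h))}\,dx+N_l\|P_{N_l}w\|_2^2\Big\}.$$

The infimum is taken over $h\in\mathcal C_l$ and $w\in W^1_2(\Omega)$ with $\|w\|_2=1$. We shall arrange that

$$\mu_k(l)>l\quad\text{for all }l\le k. \tag{15}$$

Suppose that $G_k$ is fixed and that (15) holds for $l<k$. Since $r_{\delta_k}$ is bounded, the sum in $\mu_k(k)$ is at least $c_k\|Dw\|_2^2$. By Rellich's theorem, $\mu_k(k)>k$ for large $N_k$. Fix such an $N_k$.

We claim that

$$\liminf_{\varepsilon_k\to0}\mu_{k+1}(l)\ge\mu_k(l),\qquad l\le k. \tag{16}$$

We may assume that the lower limit is finite. Take almost minimizing pairs $(h_\varepsilon,w_\varepsilon)$ along a sequence $\varepsilon=\varepsilon_k\to0$ which realizes it. The bound on $r_{\delta_{k+1}}$ is independent of $\varepsilon$. Hence, along a subsequence, $h_\varepsilon\to h\in\mathcal C_l$, and $w_\varepsilon\to w$ weakly in $W^1_2$ and strongly in $L_2$.

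By Lemma 1, $\rho_\varepsilon=r_{\delta_{k+1}}(D_Iy_{k+1}(h_\varepsilon))$ converges weakly-$(*)$ to $\rho=r_{\delta_k}(D_Iy_k(h))$. For every field $\sigma\in L_2$,

$$\int\frac{|D_Iw_\varepsilon|^2}{\rho_\varepsilon}\,dx\ge\int\big(2\sigma\cdot D_Iw_\varepsilon-\rho_\varepsilon|\sigma|^2\big)dx\ \longrightarrow\ \int\big(2\sigma\cdot D_Iw-\rho|\sigma|^2\big)dx .$$

The supremum of the last integral over $\sigma$ is $\int|D_Iw|^2/\rho\,dx$. This proves (16). A sufficiently small $\varepsilon_k$ therefore gives $\mu_{k+1}(l)>l$ for all $l\le k$, and the induction continues.

The limit $g=\lim G_k$ exists in $V^*$, and $\|g\|_{V^*}\le C\delta_1$. Let $h\in\mathcal C_l$ and $y=R(g+h)$. Then

$$y=R_{\delta_k}\big(g+h+A_{\delta_k}(y)-A(y)\big),$$

so $y_k(h)\to y$ in $V$ by (9) and (5). For $k\ge l$ and $w\in V$, formulas (15) and (12) give

$$l\|w\|_2^2\le Q_{y_k(h)}(w)+(2\delta_k)^\gamma\|Dw\|_2^2+N_l\|P_{N_l}w\|_2^2 .$$

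Letting $k\to\infty$, we obtain (14). ■

**Theorem 1.** *Let $p>2$, assume i)–iii), and let $\mathcal C\subset V^*$ be a countable union of compact sets. There is $g\in V^*$ of arbitrarily small norm such that, for each $f\in\mathcal C$, the set $S(f+g+u)$ is finite for almost every $u\in L_2$. In particular, the right-hand sides with finitely many solutions are dense in $V^*$.*

*Proof.* Write $\mathcal C$ as an increasing union of compact sets $\mathcal C_l'$. Apply Proposition 5 to the compact sets

$$\mathcal C_l=\mathcal C_l'+\{z\in L_2:\ \|z\|_2\le l\}.$$

Fix $f\in\mathcal C$ and a ball of controls. The corresponding states $y=R(g+f+u+\Lambda y)$ are bounded. Hence they all satisfy (14) with one $l\ge4\Lambda+1$.

Take a nondegenerate Gaussian measure on $L_2$, and let $P_N'$ be the projections associated with an eigenbasis of its covariance. Since $P_{N_l}$ has finite rank, for large $N$ we have

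$$N_l\|P_{N_l}w\|_2^2\le N\|P'_Nw\|_2^2+\|w\|_2^2 .$$

So (6) holds in this basis. Proposition 2 applies to every section of the ball parallel to the range of $P_N'$. By Fubini's theorem, almost every control in the ball has finitely many states. Countably many balls cover $L_2$. ■

**Remark 1.** Every Borel probability measure on $V^*$ is carried by a countable union of compact sets. By Fubini's theorem, any random right-hand side therefore admits an arbitrarily small deterministic correction after which the number of solutions is almost surely finite.

## 5. Typical Right-Hand Sides

Let $O$ be the set of $y\in L_2$ such that $b'(y)<0$ on a set of positive measure. It is open in $L_2$. By Proposition 1, the set

$$\mathcal U=\{f\in V^*:\ S(f)\subset O\}$$

is open in $V^*$.

**Proposition 6.** *Let $y_0\in S(f_0)\cap O$ and $m\in\mathbb N$. Every neighbourhood of $(f_0,y_0)$ in $V^*\times V$ contains a regular pair of index at least $m$.*

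*Proof.* We construct $y\in K$ close to $y_0$ and a reaction $v$ at $y$ close to $v_0=A(y_0)-f_0$. Then $f=A(y)-v$ is close to $f_0$, and $y\in S(f)$.

*Step 1. The boundary.* In cases (N) and (D) take $v=0$ and a piecewise affine $y_1\in K$ close to $y_0$. Let $Z_0$ consist of all Lipschitz functions in $V$, and let $Z$ be its closure in $W^1_2$.

In case (S), write $s^\pm=\max(\pm s,0)$ and let $z_\nu\in V$ solve the monotone penalized equation

$$\langle(A+\Lambda)(z_\nu),\xi\rangle-\nu\int_\Gamma z_\nu^-\xi\,d\Gamma=\langle f_0+\Lambda y_0,\xi\rangle\quad\forall\xi\in V .$$

Testing with $z_\nu-y_0$ gives

$$c\|D(z_\nu-y_0)\|_p^p+\|z_\nu-y_0\|_2^2+\nu\int_\Gamma(z_\nu^-)^2d\Gamma\le-\langle v_0,z_\nu-y_0\rangle .$$

Thus $\{z_\nu\}$ is bounded, and its weak limit points as $\nu\to\infty$ lie in $K$. The upper limit of the right-hand side is then nonpositive. Hence $z_\nu\to y_0$ in $V$ and $\nu z_\nu^-|_\Gamma\to v_0$ in $V^*$.

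Fix a large $\nu$ and a piecewise affine $\varphi$ so close to $z_\nu$ that $v=\nu\varphi^-|_\Gamma$ is close to $v_0$. The closed subspaces

$$Z(c)=\{w\in W^1_2(\Omega):\ w=0\text{ a.e. on }\Gamma\cap\{\varphi<c\}\}$$

decrease as $c$ increases. The orthogonal complements of $\bigcup_{c'>c}Z(c')$ in $Z(c)$ are mutually orthogonal, so all but countably many of them vanish. After adding a small constant to $\varphi$, we may assume that $\bigcup_{c>0}Z(c)$ is dense in $Z=Z(0)$.

Let $Z_0$ consist of the Lipschitz functions in this union. It is also dense in $Z$. To see this, let $w\in Z(c)$ with $c>0$. Take a Lipschitz function $\kappa$ equal to $1$ on $\{\varphi\le c/2\}$ and to $0$ on $\{\varphi\ge c\}$. Then $\kappa w\in\mathring W^1_2$ is a limit of functions in $C_0^\infty$, and $(1-\kappa)w$ is a limit of functions $(1-\kappa)w_k$ with smooth $w_k$.

Since $y_0^-\in\mathring W^1_p$, there is a compactly supported, piecewise affine $\varphi_0\ge0$ close to $y_0^-$ in $V$. The function $y_1=\max(\varphi,-\varphi_0)$ is piecewise affine, is close to $y_0$ in $V$, and has trace $\varphi^+$.

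*Step 2. A plateau.* As $O$ is open, $b'(y_1(x_0))<0$ at some $x_0\in\Omega$. Let $L>0$ be a Lipschitz constant of $y_1$ for the $\ell_1$ norm $|\cdot|_1$. Truncate $y_1$ between the two functions

$$y_1(x_0)\pm2L(|x-x_0|_1-\varrho)^+ .$$

For small $\varrho$, the result $y_2$ is piecewise affine, is close to $y_1$ in $V$, has the same trace, and is constant near $x_0$. Fix an $m$-dimensional space $Y$ of smooth functions supported in this plateau. Since $a'(0)=0$, the form $B_{y_2}$ is negative definite on $Y$.

*Step 3. Removing the degeneracy.* Let $\eta>0$. On a piece where $Dy_2=\zeta$, choose $\eta_i\in\{\eta,3\eta\}$ with $\big||\zeta_i|-\eta_i\big|\ge\eta$. By Vitali's covering theorem, the piece can be filled, up to a null set, by disjoint sets of the form

$$\Big\{x:\ \sum_i\eta_i|x_i-x_i^k|\le\varrho_k\Big\}.$$

On each of them add the function $\varrho_k-\sum_i\eta_i|x_i-x_i^k|$.

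The resulting Lipschitz function $y_3$ has the same trace, and $\|y_3-y_2\|_{W^1_\infty}\le C\eta$. Also $|\partial y_3/\partial x_i|\ge\eta$ almost everywhere for every $i$, so $a'(Dy_3)$ is uniformly elliptic. For small $\eta$, the form $B_{y_3}$ is still negative definite on $Y$.

*Step 4. Removing the kernel.* Write $B_{y_3}=\alpha+\beta$, where $\alpha$ is the gradient part. Elements of the kernels of $t\alpha+\beta$ on $Z$ for distinct $t$ are $\alpha$-orthogonal. No nonzero constant lies in such a kernel, since $b'(y_3)\not\equiv0$. By separability, the kernel is trivial for all but countably many $t>0$.

Fix a small $\kappa_0>0$ such that, for $t=(1+\kappa_0)^{p-2}$, the kernel is trivial and $t\alpha+\beta$ is negative definite on $Y$. By the Fredholm alternative, $t\alpha+\beta$ is invertible on $Z$.

Define $\psi$ by $\psi(0)=0$ and an $\ell$-periodic derivative. This derivative equals $-(1+\kappa_0)$ on the last fraction $\kappa_0/(2+2\kappa_0)$ of $[0,\ell]$, and $1+\kappa_0$ on the rest. Its mean is $1$, and

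$$0\le\psi(s)-s\le\kappa_0\ell .$$

Put $y=\psi(y_3)$. The function $y_3$ is affine and nonconstant on countably many pieces which cover almost all of $\Omega$, so its distribution is absolutely continuous. Hence

$$\limsup_{\ell\to0}\|y-y_3\|_V\le C\kappa_0^{1/p}.$$

Since $a'$ is even and homogeneous of degree $p-2$, we have $a'(Dy)=t\,a'(Dy_3)$ almost everywhere. Thus $B_y\to t\alpha+\beta$ in the norm of forms as $\ell\to0$. For small $\ell$, the form $B_y$ is invertible on $Z$ and negative definite on $Y$.

*Step 5. Regularity of the pair.* The norm of $H_y$ is equivalent to that of $W^1_2$, so $j$ is compact. Conditions a) and b) of Proposition 4 are immediate in cases (N) and (D).

In case (S), the trace of $y$ vanishes where $\varphi\le0$ and is at least $\varphi$ elsewhere. Hence $v$ is a reaction at $y$, and a) holds. In b) we have $w_k\ge0$ on $\Gamma\cap\{\varphi<0\}$ and $\int_\Gamma\varphi^-w_k\,d\Gamma\to0$, so $w\in Z$. Proposition 4 completes the proof. ■

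**Lemma 2.** *Let $X$ be a Banach space continuously embedded in $V^*$. Suppose that:*

a) *the set of $f\in X$ with finite $S(f)$ is dense in $X$;*

b) *there is a dense set $X_0\subset X$ such that, for all $f\in X_0$, $y\in S(f)\cap O$ and $m\in\mathbb N$, the pair $(f,y)$ is a limit in $X\times L_2$ of regular pairs of index at least $m$.*

*Then, for typical $f\in X$, the set $S(f)$ is totally disconnected and has no isolated point in $O$.*

*Proof.* Consider the $f\in X$ for which $S(f)$ is covered by finitely many disjoint open sets of diameter less than $1/k$. They form an open set by Proposition 1, and it is dense by a). On the intersection of these sets over $k$, the set $S(f)$ is totally disconnected.

Next take concentric open balls $B'$ and $B$ in $L_2$ with $\overline{B'}\subset B\subset O$. Let $E$ be the set of $f\in X$ which have exactly one solution in $B$, this solution lying in $\overline{B'}$. Suppose that $E$ is dense in a nonempty open set $W\subset X$.

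By Proposition 1, every $f\in W$ has a solution in $\overline{B'}$. Condition b) then gives a regular pair $(f_1,y_1)\in W\times B$. By Proposition 3 a), there are pairs $(f,y)$ arbitrarily close to it with $f\in X_0$ and $y\in S(f)\cap O$. Applying b) again, we obtain regular pairs of larger index arbitrarily close to $(f_1,y_1)$. By Proposition 3 b), some nonempty open subset of $W$ does not meet $E$. This is a contradiction.

So $E$ is nowhere dense. Countably many such sets cover all $f$ with an isolated solution in $O$. ■

**Theorem 2.** *Let $p>2$ and assume i)–iii).*

a) *For typical $f\in V^*$, the set $S(f)$ is totally disconnected and has no isolated point in $O$. In particular, $S(f)$ is a Cantor set for typical $f\in\mathcal U$.*

b) *If $b'(s_0)<0$ for some $s_0$, then the open set $\mathcal U$ is nonempty. If also $p<n$, it is dense, and so $S(f)$ is a Cantor set for typical $f\in V^*$.*

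*Proof.* Part a) follows from Lemma 2, Theorem 1 and Proposition 6.

For b), note that a function $y\in V$ belongs to $O$ if $y-s_0$ changes sign, because $\Omega$ is connected. Fix a sign-changing $\phi\in C_0^\infty(\Omega)$.

The diameter of $S(f)$ is bounded independently of $f$. In case (D) this follows from (4) and Poincaré's inequality. In the other cases it follows from (3) and

$$\big(b(s)-b(s')\big)(s-s')\ge c(s-s')^2-C|s-s'| .$$

Since $t\phi\in S(A(t\phi))$, we conclude that $A(t\phi)\in\mathcal U$ for large $t$.

Now let $p<n$ and $f\in V^*$. We may assume that $\phi$ is supported in a ball contained in $\Omega$ and centred at the origin. Put

$$\phi_k(x)=k^{n/p-1}\phi(kx),\qquad\langle f_k,\xi\rangle=\langle f,\xi\rangle+\int_\Omega a(D\phi_k)\cdot D\xi\,dx .$$

Then $\|f_k-f\|_{V^*}\le C\|D\phi\|_p^{p-1}$, which can be made as small as we please.

Take any $y_k\in S(f_k)$. Along a subsequence, $y_k\to z$ in $L_2$. Let $y=R(f+\Lambda z)$. Since $\phi_k\to0$ in $L_p$ and the supports shrink to a point,

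$$(A+\Lambda)(y+\phi_k)-(A+\Lambda)(y)-(f_k-f)\to0\quad\text{in }V^* .$$

By (2) and (5), $y_k-y-\phi_k\to0$ in $V$, and hence in $L_{p^*}$, where $p^*=np/(n-p)$. Therefore the $L_{p^*}$ norm of $y_k-s_0-\phi_k$ over $\operatorname{supp}\phi_k$ tends to zero.

The norms $\|\phi_k^\pm\|_{p^*}$ are positive constants, so $y_k-s_0$ changes sign for large $k$ in the subsequence. As the $y_k$ were arbitrary, some $f_k$ belongs to $\mathcal U$. ■

## 6. Examples

**Example 1.** Consider the system of Example 1 in Solonoukha (1996),

$$-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(\Big|\frac{\partial y}{\partial x_i}\Big|^{p-2}\frac{\partial y}{\partial x_i}\Big)+c(|y|)y=f+u,\qquad u\in L_q(\Omega),$$

with Signorini conditions and $p>2$. Take $c(t)=t^{p-2}+\mu/(1+t^2)$ with $3\mu>25(p-1)2^{p-2}$. Conditions i)–iii) hold, and $b'(2)<0$.

The map $(f,u)\mapsto f+u$ is continuous and open. By Theorem 2 and the Kuratowski–Ulam theorem, for typical $f$ a typical control has no isolated state in $O$. If $p<n$, its states form a Cantor set. In that case there are no nonempty open sets $U_0\subset L_q(\Omega)$ and $B\subset V$ such that each $u\in U_0$ has exactly one state in $B$. So the local uniqueness provided by an implicit function theorem holds nowhere.

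On the other hand, by Theorem 1, an arbitrarily small change of $f$ leaves almost every $u\in L_2$ with finitely many states.

**Example 2.** Let $p>\max(2,n)$, and let $\lambda>0$ not be a Dirichlet eigenvalue of $-\Delta_p$. Then the solutions of

$$-\Delta_py=\lambda|y|^{p-2}y+f,\qquad y|_\Gamma=0,$$

form a Cantor set for typical $f\in W_q^{-1}(\Omega)$.

Indeed, by the nonlinear Fredholm alternative (Fučík *et al.*, 1973), solutions exist for all $f$ and are bounded in $V$ for bounded $f$. On a given ball of right-hand sides they therefore satisfy $\|y\|_\infty\le L-1$ for some $L$. Apply Theorem 2 a) with

$$b(0)=0,\qquad b'(s)=-\lambda(p-1)\min(|s|,L)^{p-2}.$$

The original solutions form an open and closed subset of the new solution set, and they lie in $O$ if $f\ne0$. Countably many balls cover $W_q^{-1}(\Omega)$.

**Example 3.** The right-hand sides need not be distributions. Consider

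$$-\Delta_py=\lambda y+f,\qquad y|_\Gamma=0. \tag{17}$$

**Theorem 3.** *Let $n\ge2$, $\Gamma\in C^2$, $p>2$, $\lambda>0$ and $q\le r<\infty$. The solutions of (17) form a Cantor set for typical $f\in L_r(\Omega)$, and a finite set for $f$ in a dense subset of $L_r(\Omega)$.*

*Proof.* Here $O=L_2$. We verify the hypotheses of Lemma 2 with $X=L_r(\Omega)$ and

$$X_0=\{f\in C^1(\overline\Omega):\ Df\ne0\text{ on }\overline\Omega\}.$$

To see that $X_0$ is dense, approximate a given function by a Morse function on $\mathbb R^n$. Then move its critical points out of $\overline\Omega$ by a diffeomorphism supported in disjoint thin tubes. This is possible because $n\ge2$, and the change is uniformly bounded and confined to a set of small measure.

Recall also that, for $f$ bounded in $L_\infty$, the solutions of (17) are bounded in some $C^{1,\alpha}(\overline\Omega)$ (Ladyzhenskaya and Ural'tseva, 1968; Lieberman, 1988).

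*Step 1. Compactness.* Let $f_k\to f\in X_0$ in $C^1(\overline\Omega)$ and $y_k\in S(f_k)$. We claim that, for $w_k\in V$,

$$Q_{y_k}(w_k)\le C,\quad w_k\to0\text{ weakly in }L_2\quad\Longrightarrow\quad\|w_k\|_2\to0 . \tag{18}$$

We may assume that $y_k\to y$ in $C^1(\overline\Omega)$. Let $\Sigma=\{x\in\overline\Omega:\ Dy(x)=0\}$. By Rellich's theorem, $w_k\to0$ in $L_2$ on compact subsets of $\overline\Omega\setminus\Sigma$. Hence

$$\int_\Omega|Dy_k|^{p-2}w_k^2\,dx\to0 .$$

Near $\Sigma$ we use the differentiated equation, as do Damascelli and Sciunzi (2004). Put $F_k=f_k+\lambda y_k$ and $c_0=\frac12\min|Df|$, and fix $\kappa>0$. Each point of $\Sigma$ has a neighbourhood $U$ and a unit vector $e$ such that $|Dy_k|<\kappa$ and $e\cdot DF_k\ge c_0$ on $U\cap\Omega$ for large $k$.

The difference quotient $d$ of $y_k$ in the direction $e$ satisfies $-\operatorname{div}(\mathcal A\,Dd)\ge c_0$ locally in $U\cap\Omega$. The matrix $\mathcal A$ is symmetric and nonnegative, and it tends to $a'(Dy_k)$ uniformly as the step tends to zero. Test with $\phi^2/(d+2\kappa)$, where $\phi\in C_0^\infty(U\cap\Omega)$. Completing the square and letting the step tend to zero, we get

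$$c_0\|\phi\|_2^2\le3\kappa(p-1)\,Q_{y_k}(\phi).$$

By density this holds for $\phi\in\mathring W^1_p(U\cap\Omega)$.

Choose finitely many smooth functions $\eta_i$, each supported in such a neighbourhood, with $\sum\eta_i^2\le1$ and with equality near $\Sigma$. Taking $\phi=\eta_iw_k$ and summing, we get $\limsup\|w_k\|_2^2\le C\kappa$, where $C$ is independent of $\kappa$. This proves (18).

*Step 2. Condition a).* Fix $f\in X_0$ and an orthonormal basis of $L_2$ contained in $C_0^\infty(\Omega)$. For small $\varrho$, the set $\{f+u:\ \|u\|_{C^2}\le\varrho\}$ has compact closure in $C^1(\overline\Omega)$, and this closure lies in $X_0$.

For some $N$, inequality (6) holds for all the corresponding solutions. Otherwise there would be solutions $y_N$ and functions $w_N$ with

$$\|w_N\|_2=1,\qquad Q_{y_N}(w_N)+N\|P_Nw_N\|_2^2<4\Lambda ,$$

contrary to (18). Proposition 2 now gives right-hand sides arbitrarily close to $f$ with finitely many solutions.

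*Step 3. Condition b).* Let $f\in X_0$, $y\in S(f)$ and $F=f+\lambda y$. Then $y\not\equiv0$, and by symmetry we may assume that $y^*=\max y>0$. For small $t>0$,

$$|Dy|^p\le Ct\quad\text{on }\{y\ge y^*-2t\}. \tag{19}$$

Indeed, for $x_0$ in this set, the function $t^{-1}\big(y^*-y(x_0+t^{1/q}x)\big)$ is nonnegative in the unit ball. It is at most $2$ at the origin, and its $p$-Laplacian is bounded by $\|F\|_\infty$. Harnack's inequality (Serrin, 1964) and the interior gradient estimate (Tolksdorf, 1984) bound its gradient at the origin, which is (19).

For $0<\eta<t$, let $\beta$ equal $1$ below $y^*-2t$, equal $\eta$ above $y^*-t$, and be affine in between. Define $\psi$ by $\psi(0)=0$ and $(\psi')^{p-1}=\beta$, and put $z=\psi(y)$. Then

$$-\Delta_pz=\beta(y)F-\beta'(y)|Dy|^p .$$

By (19), the right-hand side is uniformly bounded, and it converges almost everywhere as $t\to0$. Also $z\to y$ uniformly and in $V$, so the limit must be $F$. Hence $-\Delta_pz-\lambda z\to f$ in $L_r$.

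For fixed $t$ and $\eta$, the forms $Q_z$ and $Q_y$ are comparable. Thus $j:H_z\to L_2$ is compact by (18). For fixed $t$ and small $\eta$, the form $B_z$ is negative definite on a given $m$-dimensional subspace of $C_0^\infty(\{y>y^*-t\})$.

Finally, replacing $z$ by $sz$ multiplies only the gradient part of $B_z$ by $s^{p-2}$. Since $j$ is compact, $B_{sz}$ has trivial kernel for all but countably many $s>0$. Choose such an $s$ close to $1$. Proposition 4 with $Z_0=C_0^\infty(\Omega)$ shows that $\big(A(sz),sz\big)$ is regular of index at least $m$. ■

**Remark 2.** For $p=4$ and any $\lambda>0$, the map $y\mapsto-\Delta_4y-\lambda y$ is a proper polynomial map of degree three from $\mathring W^1_4(\Omega)$ onto its dual. By Theorem 2 a), its typical fibre is a Cantor set.

## 7. Conclusions

For the operators considered here, the degeneracy of the principal part can be both removed and exploited by small changes of the right-hand side. A rapidly oscillating load restores a finite-dimensional reduction for all controls in any given ball, and almost every control then has finitely many states. A small plateau raises the Morse index and creates new states. In the sense of Baire category the second effect prevails. Hence local uniqueness of the state cannot be treated as a generic hypothesis in the control theory of such systems.

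We have not shown that the right-hand sides with finitely many solutions are prevalent, since the correction in Theorem 1 depends on the set $\mathcal C$. Theorem 3 covers only the isotropic Dirichlet problem (17). The behaviour for typical continuous or smooth right-hand sides is not determined here.
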